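\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{Predictive control of input saturated linear systems\\ under energy-bounded disturbances:\\ near-optimality up to a square-root-logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers controllable discrete-time linear plants with measured state, saturated inputs and symmetric constraints, driven from rest by an energy-bounded disturbance. We show that a predictive controller built from convex programs nearly matches every nonlinear controller. Suppose that some controller respects $m$ constraints and achieves $\ell_2$-gain $\gamma$ for all disturbances of norm at most $s$. For any $\varepsilon\in(0,1]$, the proposed controller then respects the same constraints, with gain $(1+\varepsilon)\gamma$, for all disturbances of norm at most $s/\rho$, where $\rho=9\sqrt{\ln(mH)/\varepsilon}$. The horizon $H$ is polynomial in $1/\varepsilon$ and in the time and effort needed to bring the plant to rest. The state dimension $n$ does not otherwise enter $\rho$. On a family of plants where $\rho=O(\sqrt{\ln n})$, all affine controllers and the standard designs based on linear matrix inequalities (LMIs) lose a factor of order $\sqrt n$. When the disturbance acts on every state, the guarantee persists for a design based on a sufficiently accurate data-driven model. Unlike an LMI, the method does not certify offline that a given pair $(s,\gamma)$ is achievable.
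\end{abstract}

\section{Introduction}
Actuator saturation limits the disturbance energy that a control loop can withstand. The usual way to account for it combines a linear gain, a quadratic Lyapunov function and a sector condition into LMIs \citep{Tar:11}. These tools have been carried over to the data-driven setting by \citet{Bre:23} and \citet{Seu:23}. \citet{Por:23} use them to minimize an estimate of the reachable set and of the regional $\ell_2$-gain, and assess the outcome against an oracle that solves the same LMIs with the true model. That oracle may itself be far from what the actuators allow. The true optimum is the value of a dynamic game, whose exact treatment by scenario trees grows exponentially with the horizon \citep{Sco:98}. Tractable predictive schemes therefore usually restrict the policy to be affine \citep{Ben:06,Gou:09}. Their suboptimality can be bounded numerically on a given instance \citep{Sum:13}, and nonlinear feedback can be strictly better already for scalar constrained plants \citep{Cal:26}. The closest a priori guarantees that we know for Euclidean uncertainty sets concern covering problems in robust optimization, and they grow as a power of the dimension \citep{Ber:12,Ben:20}.

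This paper gives a design that competes with \emph{all} controllers on the reachable set and $\ell_2$-gain problems. For controllable plants with $m$ symmetric constraints, it loses a factor $1+\varepsilon$ in gain and $O(\sqrt{\ln(mH)/\varepsilon})$ in disturbance level, where $H$ is a plant-dependent horizon. At each step the controller computes a worst-case forecast of the disturbance, plans against it, and applies the first move. Finding a worst-case forecast is in general a nonconcave maximization. Our main observation is that, for a suitable smooth measure of the peak, \emph{the mere existence of a controller meeting the specification makes this maximization concave}. The same fact prevents the value of the plan from increasing as the disturbance is revealed. For the reachable set problem we also give a version that does not need to know the achievable level $s$.

Several ingredients are classical. Planning against the worst open-loop disturbance goes back to the programmed maximin of \citet{Kra:88} and to the certainty equivalence principle of \citet{Bas:95}. It appears in predictive form in \citet{Cop:17}. These works assume a unique maximizer or a saddle point, while \citet{May:06} obtain concavity from a sufficiently large disturbance penalty. Here the required penalty is tied to the best achievable performance. Without peak constraints, Theorem~\ref{thm:game} is essentially a finite-dimensional form of the distance formula of \citet{Arv:75}. Smoothing a maximum by a $p$-norm with logarithmic $p$ is standard \citep{Jud:08}, and the averaging of staggered plans is borrowed from \citet{Lin:12}.

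Section~\ref{sec:setting} states the problem, and Section~\ref{sec:game} reduces it to a finite game. The designs and their guarantees are in Section~\ref{sec:design}. Section~\ref{sec:example} shows in what sense the logarithm is necessary, and Section~\ref{sec:lmi} makes the comparison with LMIs.

\paragraph{Notation.} The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $\ell_2$ norm of a signal. For a family $Y=(Y_i)$ of vectors, called blocks, we write $\|Y\|_p=(\sum_i|Y_i|^p)^{1/p}$ and $\|Y\|_\infty=\sup_i|Y_i|$. The signal $w_{[a,b)}$ equals $w$ at times $a\le t<b$ and is zero elsewhere. We write $x^+$ for $x(t+1)$ and $\e$ for Euler's number.

\section{Setting and control objectives}\label{sec:setting}
Consider the plant
\begin{equation}\label{eq:plant}
x^+=Ax+Bv+Ew,\qquad z=Cx+D_uv+D_ww,\qquad x(0)=0,
\end{equation}
where $x\in\R^n$, and $v$ is the output of a saturation with levels $\pm\bar u_j$. The state is measured and $E$ has full column rank, so $w(t)$ is known at time $t+1$. The setting of \citet{Por:23} has $E=I$. The constraints are
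\begin{equation}\label{eq:constraints}
|y_i(t)|\le1,\qquad y_i=F_ix+G_iv,\qquad i=1,\dots,m,
\end{equation}
where each $y_i$ may be a vector. The list always includes the scalars $v_j/\bar u_j$, so a command that satisfies \eqref{eq:constraints} passes through the saturation unchanged. Confining the reachable set to a centered ellipsoid takes one more constraint. A symmetric polytope takes one for each pair of facets. We regard the vectors $y_i(t)$ as the blocks of $y$.

\begin{defn}\label{def:strategy}
A \emph{strategy} is any map $w\mapsto v$ such that, for every $t\ge0$, the inputs $v(0),\dots,v(t)$ are the same for all $w$ with $w_{[0,t)}=0$. It is \emph{causal} if each $v(t)$ depends only on $w_{[0,t)}$. Given $s,\gamma>0$, it is \emph{$(s,\gamma)$-admissible} if every $w$ with $\|w\|_2\le s$ yields
\begin{itemize}
\item[(RS)] $\|y\|_\infty\le1$;
\item[($\ell_2$)] $\|z\|_2\le\gamma\|w\|_2$.
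\end{itemize}
\end{defn}

Every deterministic state feedback defines a causal strategy, even if it is nonlinear, discontinuous, dynamic or time-varying. A general strategy is more powerful: once the disturbance has started, it may see its entire future. To consider (RS) alone we set $z\equiv0$ and say \emph{$s$-admissible}.

Our goal is a causal controller that is $(s/\rho,(1+\varepsilon)\gamma)$-admissible whenever an $(s,\gamma)$-admissible strategy exists. As in any predictive scheme, the horizon must be long enough for the plant. Call a state \emph{viable} if some infinite trajectory from it, with $w=0$, has $\|y\|_\infty\le1$ and $\|z\|_2\le\gamma s$.

\begin{assum}\label{ass}
The pair $(A,B)$ is controllable. An integer $\nu\ge n$ and a number $\beta\ge1$ are known such that, with $w=0$, every viable state can be steered to the origin in $\nu$ steps with $\|y\|_\infty\le\beta$ and $\|z\|_2\le\beta\gamma s$.
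\end{assum}

The steering trajectories refer to the linear equations \eqref{eq:plant} and may exceed the constraints by the factor $\beta$. Hence, for a controllable plant, $\nu=n$ and some finite $\beta$ will do whenever the viable states form a bounded set. This is the case if \eqref{eq:constraints} bounds the state.

Given $\varepsilon\in(0,1]$, fix the design parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\theta=\frac\varepsilon4,\qquad \sigma=1+\frac\varepsilon4,\qquad k=\Big\lceil\frac2\varepsilon\Big\rceil,\qquad q=\Big\lfloor\frac{16\beta^2}{\varepsilon^2}\Big\rfloor+1,\\
N=q\nu,\qquad L=kN,\qquad H=L+N,\qquad \rho=9\sqrt{\frac{\ln(mH)}{\varepsilon}}.
\end{gathered}
\end{equation}
Since $k+1\le4/\varepsilon$ and $q\le17\beta^2/\varepsilon^2$, we have $H\le68\nu\beta^2/\varepsilon^3$. The horizon is not bounded in terms of $n$ alone, and it can be long for slow or nearly uncontrollable plants. The matrices $(A,B)$ are taken as known until Section~\ref{sec:data}.

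\section{Finite-horizon description}\label{sec:game}
A \emph{game} consists of a disturbance $w$ in a Euclidean space $\W$, vector decisions $u=(u_0,\dots,u_L)$, two outputs $Y(u,w)$ and $Z(u,w)$ that are linear in $(u,w)$, and subspaces
\[
\W=\W_0\supseteq\W_1\supseteq\dots\supseteq\W_L.
\]
The output $Y$ has $M\ge3$ blocks. The subspace $\W_t$ contains the disturbances that are still undetected when $u_t$ is chosen. Thus a policy $w\mapsto u(w)$ is \emph{causal} if $u_t(w)=u_t(w')$ whenever $w-w'\in\W_t$.

This description covers finite-horizon problems for time-varying linear plants with noisy partial measurements. One includes the noise in $w$ and subtracts the known effect of past inputs from the measurements, as in \citet{Ben:06}. Then $\W_t$ is the kernel of the measurements available at stage $t$. An empty first decision can be added to ensure $\W_0=\W$.

\begin{defn}
The \emph{recourse constant} of a game is the least $\kappa$ with the following property. For every $t$ and every $\tilde w\in\W_t$ there is $\tilde u$ such that
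\begin{equation}\label{eq:recourse}
\tilde u_0=\dots=\tilde u_t=0,\qquad \|Y(\tilde u,\tilde w)\|_\infty\le\kappa|\tilde w|,\qquad |Z(\tilde u,\tilde w)|\le\kappa|\tilde w|.
\end{equation}
\end{defn}

\begin{lem}[Recourse from a policy]\label{lem:policy}
If some causal policy achieves $\|Y\|_\infty\le1$ and $|Z|\le1$ for all $|w|\le1$, then $\kappa\le1$.
\end{lem}
\begin{proof}
By scaling it suffices to consider $\tilde w\in\W_t$ with $|\tilde w|=1$. Set $\tilde u=\frac12(u(\tilde w)-u(-\tilde w))$. For $\tau\le t$ we have $2\tilde w\in\W_\tau$, hence $\tilde u_\tau=0$. The two bounds follow from linearity and the triangle inequality.
\end{proof}

We associate with \eqref{eq:plant} the following \emph{window game}. The plant starts at rest, is disturbed on $[0,L)$, and must satisfy $x(H)=0$. Thus $w=(w(0),\dots,w(L-1))$ and $\W_t=\{w:w_{[0,t)}=0\}$. For $t<L$, let $u_t=v(t)$. Since $N\ge n$, controllability gives a linear map $R$ such that the input sequence $Rx(L)$ on $[L,H)$ steers $x(L)$ to the origin. All such sequences have the form $Rx(L)+u_L$, where $u_L$ ranges over the subspace of input sequences that steer the origin to itself. This defines the last decision, which is made when $w$ is fully known. The outputs are
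\begin{equation}\label{eq:window}
Y=\frac s\sigma\,y_{[0,H)},\qquad Z=\frac1{\sigma\gamma}\,z_{[0,H)},\qquad M=mH.
\end{equation}

\begin{lem}[Recourse in a window]\label{lem:window}
Under Assumption~\ref{ass}, if an $(s,\gamma)$-admissible strategy exists, then the window game has $\kappa<1$.
\end{lem}
\begin{proof}
Since $\W_L=\{0\}$, take $t<L$ and $\tilde w\in\W_t$ with $|\tilde w|=s$. Let $(x,v)$ be half the difference of the responses of the strategy to $\tilde w$ and $-\tilde w$. This is a trajectory of \eqref{eq:plant} driven by $\tilde w$. It satisfies $v(0)=\dots=v(t)=0$, $\|y\|_\infty\le1$ and $\|z\|_2\le\gamma s$. In particular, $x(\tau)$ is viable for all $\tau\ge L$.

For $j=0,\dots,q-1$, let $(x^j,v^j)$ be the trajectory of Assumption~\ref{ass} that steers $x(L+j\nu)$ to the origin on $I_j=[L+j\nu,L+(j+1)\nu)$. Keep $(x,v)$ on $[0,L)$, and replace it on $I_j$ by
\[
\Big(1-\frac{j+1}q\Big)(x,v)+\frac1q(x^j,v^j).
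\]
This piece starts at $(1-j/q)x(L+j\nu)$ and ends at $(1-(j+1)/q)x(L+(j+1)\nu)$. The pieces therefore join into a trajectory that is at the origin at time $H$. The intervals $I_j$ are disjoint, so the new outputs satisfy
\[
\|y\|_\infty\le1+\frac\beta q,\qquad \|z\|_2\le\gamma s+\frac{\sqrt q\,\beta\gamma s}{q}.
\]
By \eqref{eq:window}, $\kappa\le(1+\beta/\sqrt q)/\sigma$. This is less than one because $\beta/\sqrt q<\varepsilon/4$.
\end{proof}

\section{Predictive design strategies}\label{sec:design}
\subsection{A smooth cost for the peak}
For a game with $M$ blocks and any $\theta>0$, let $p=2\ln M>2$ and define
\begin{equation}\label{eq:cost}
\Phi(u,w)=\frac{\theta}{\e p}\|Y(u,w)\|_p^2+|Z(u,w)|^2,\qquad J(u,w)=\Phi(u,w)-(1+2\theta)|w|^2.
\end{equation}
The weight $1/(\e p)$ is chosen so that the curvature of $\Phi$ is controlled by the quantities in \eqref{eq:recourse}.

\begin{lem}[Curvature bound]\label{lem:smooth}
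The function $\Phi$ is convex and continuously differentiable. For all $a=(u,w)$ and $b=(\tilde u,\tilde w)$,
\begin{equation}\label{eq:smooth}
\Phi(a+b)\le\Phi(a)+\nabla\Phi(a)^\top b+\theta\|Y(b)\|_\infty^2+|Z(b)|^2.
\end{equation}
\end{lem}
\begin{proof}
The function $f(Y)=\|Y\|_p^2$ is convex and continuously differentiable, and it is twice continuously differentiable for $Y\ne0$. Write $f=S^{2/p}$ with $S=\sum_i|Y_i|^p$. Concavity of $S\mapsto S^{2/p}$ and H\"older's inequality give
\[
h^\top\nabla^2f(Y)h\le2(p-1)S^{2/p-1}\sum_i|Y_i|^{p-2}|h_i|^2\le2(p-1)\|h\|_p^2.
\]
Moreover, $\|h\|_p^2\le M^{2/p}\|h\|_\infty^2=\e\|h\|_\infty^2$. A nontrivial segment meets the origin at most once, so integration along it yields $f(Y+h)\le f(Y)+\nabla f(Y)^\top h+\e p\|h\|_\infty^2$. Adding the exact expansion of $|Z|^2$ proves \eqref{eq:smooth}.
\end{proof}

In particular, if $\kappa\le1$ and $b=(\tilde u,\tilde w)$ is as in \eqref{eq:recourse}, then
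\begin{equation}\label{eq:key}
\Phi(a+b)\le\Phi(a)+\nabla\Phi(a)^\top b+(1+\theta)|\tilde w|^2\qquad\text{for every }a.
\end{equation}

\subsection{Planning against a worst-case forecast}
Let $\Pi_t$ be the orthogonal projection onto $\W_t$. At stage $t$ the decisions $u_0,\dots,u_{t-1}$ are fixed and $w_t^\circ=(I-\Pi_t)w$ is known. For a forecast $\hat w\in w_t^\circ+\W_t$, let $\hat u(\hat w)$ solve the convex program
\begin{equation}\label{eq:plan}
\underset{\hat u}{\mathrm{minimize}}\ \ \Phi(\hat u,\hat w)\qquad\mathrm{s.t.}\quad\hat u_\tau=u_\tau\ \text{ for }\tau<t.
\end{equation}
A minimizer exists because $\Phi$ is a coercive function of $(Y,Z)$, which ranges over an affine space. Ties are broken by any fixed rule. Starting from $w_t^\circ$, the forecast is updated by
\begin{equation}\label{eq:iter}
\hat w\ \leftarrow\ w_t^\circ+\frac{1}{2(1+2\theta)}\,\Pi_t\nabla_w\Phi(\hat u(\hat w),\hat w).
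\end{equation}
The \emph{max--min policy} takes the fixed point $\hat w$ of \eqref{eq:iter} and applies $u_t=\hat u_t(\hat w)$. It is causal by construction, and it uses no information about any competing policy.

\begin{thm}\label{thm:game}
Consider a game with $\kappa\le1$, and let $\theta>0$. At every stage, \eqref{eq:iter} is a contraction with factor $(1+\theta)/(1+2\theta)$. For every $w\in\W$, the max--min policy achieves $\Phi(u,w)\le(1+2\theta)|w|^2$. In particular,
\begin{equation}\label{eq:gamebound}
\|Y\|_\infty\le\|Y\|_p\le c\,|w|,\qquad |Z|\le\sqrt{1+2\theta}\,|w|,\qquad c=\sqrt{\frac{2\e(1+2\theta)\ln M}{\theta}}.
\end{equation}
\end{thm}
\begin{proof}
Fix a stage $t$, and let $g(\hat w)$ be the optimal value of \eqref{eq:plan}. At $a=(\hat u(\hat w),\hat w)$, optimality gives
\begin{equation}\label{eq:stat}
\nabla_{u_\tau}\Phi(a)=0\qquad\text{for }\tau\ge t.
\end{equation}
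Put $\lambda=\Pi_t\nabla_w\Phi(a)$. For every $\tilde w\in\W_t$,
\begin{equation}\label{eq:sandwich}
0\le g(\hat w+\tilde w)-g(\hat w)-\lambda^\top\tilde w\le(1+\theta)|\tilde w|^2.
\end{equation}
The left inequality follows from convexity of $\Phi$ and \eqref{eq:stat}. For the right one, take $\tilde u$ from \eqref{eq:recourse}. Then $\hat u(\hat w)+\tilde u$ is feasible in \eqref{eq:plan}, and \eqref{eq:key} and \eqref{eq:stat} apply.

By \eqref{eq:sandwich}, $g$ is convex and differentiable on $w_t^\circ+\W_t$, with gradient $\lambda$. A convex function whose first-order remainder is at most $\frac\mu2|\tilde w|^2$ has a $\mu$-Lipschitz gradient \citep[Theorem~2.1.5]{Nes:04}. Here $\mu=2(1+\theta)$, which proves the contraction claim.

Let $a_t=(\hat u^t,\hat w^t)$ be the plan and the forecast at the fixed point of stage $t$. The fixed-point equation says that $\Pi_t\nabla_wJ(a_t)=0$. Take any $\tilde w\in\W_t$, and let $b=(\tilde u,\tilde w)$ be as in \eqref{eq:recourse}. Together with \eqref{eq:stat}, we get $\nabla J(a_t)^\top b=0$. Using \eqref{eq:key} and expanding $|\hat w^t+\tilde w|^2$, we obtain
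\begin{equation}\label{eq:descent}
J(a_t+b)\le J(a_t)+(1+\theta)|\tilde w|^2-(1+2\theta)|\tilde w|^2=J(a_t)-\theta|\tilde w|^2.
\end{equation}
Because $\tilde u_t=0$, the point $a_t+b$ retains all the decisions $u_0,\dots,u_t$, \emph{including the one just applied}.

For $t<L$, choose $\tilde w=\hat w^{t+1}-\hat w^t$. This vector lies in $\W_t$, since both forecasts lie in $w+\W_t$. Then $\hat u^t+\tilde u$ is feasible in \eqref{eq:plan} at stage $t+1$, with forecast $\hat w^{t+1}$. Hence
\[
J(a_{t+1})\le J(a_t+b)\le J(a_t).
\]
For $t=L$, choose $\tilde w=w-\hat w^L\in\W_L$. Then $\tilde u=0$ and $a_L+b=(u,w)$, so $J(u,w)\le J(a_L)$. At stage $0$ we have $w_0^\circ=0$, the fixed point is $\hat w^0=0$, and $J(a_0)=0$. Therefore $J(u,w)\le0$, and \eqref{eq:gamebound} follows from \eqref{eq:cost}.
\end{proof}

By \eqref{eq:sandwich}, the forecast is the solution of the strongly concave problem
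\[
\underset{\hat w\in w_t^\circ+\W_t}{\mathrm{maximize}}\ \ g(\hat w)-(1+2\theta)|\hat w|^2.
\]
Lemma~\ref{lem:policy} and Theorem~\ref{thm:game} already give near-optimality on a finite horizon, including for time-varying plants and output feedback.

\begin{rem}
Our statements refer to exact solutions of \eqref{eq:plan} and \eqref{eq:iter}. If \eqref{eq:iter} is stopped early with residual $r_t=|\Pi_t\nabla_wJ(a_t)|$, the right side of \eqref{eq:descent} gains the term $r_t|\tilde w|$. The bound on $\Phi$ then increases by at most $\sum_tr_t^2/(4\theta)$. The residual decays geometrically, at a rate that depends only on $\theta$.
\end{rem}

\subsection{Near-optimal reachable set and $\ell_2$-gain}
To run the plant indefinitely, we average staggered copies of the window game. Set $w(t)=0$ for $t<0$. For each integer $i>-k$, a simulated copy of \eqref{eq:plant} starts from rest at time $iN$. It is driven by $w^i=w_{[iN,iN+L)}$ and controlled by the max--min policy. Its signals $x^i,v^i,y^i,z^i$ are zero outside $[iN,iN+H)$. The plant receives
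\begin{equation}\label{eq:average}
v(t)=\frac1k\sum_iv^i(t).
\end{equation}
At most $k+1$ copies are active at any time. Each program \eqref{eq:plan} has at most $H$ input vectors as its unknowns.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon\in(0,1]$, and suppose that an $(s,\gamma)$-admissible strategy exists. Then the causal controller \eqref{eq:average}, with the parameters \eqref{eq:param}, is
\[
\big(s/\rho,\ (1+\varepsilon)\gamma\big)\text{-admissible},\qquad\rho=9\sqrt{\ln(mH)/\varepsilon}.
\]
If $\|w\|_2\le s/\rho$ and $w$ vanishes from time $t$ on, then the state vanishes from time $t+H$ on.
\end{thm}
\begin{proof}
We analyze the loop with the saturation removed. By Lemma~\ref{lem:window}, Theorem~\ref{thm:game} applies to every copy. For a zero disturbance it gives $Y=0$, and hence zero input. By causality, each copy stays at rest until its disturbance starts. In particular, $x^i(0)=0$ for all $i$.

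Every time $t\ge0$ lies in exactly $k$ of the intervals $[iN,iN+L)$. Thus $\sum_iw^i=kw$ and $\sum_i\|w^i\|_2^2=k\|w\|_2^2$. By linearity, $(x,y,z)=\frac1k\sum_i(x^i,y^i,z^i)$. From \eqref{eq:window} and \eqref{eq:gamebound},
\begin{equation}\label{eq:copy}
s\|y^i\|_\infty\le\sigma c\,\|w^i\|_2,\qquad \|z^i\|_2\le\sigma\gamma\sqrt{1+2\theta}\,\|w^i\|_2.
\end{equation}
At most $k+1$ terms are nonzero at each time. The Cauchy--Schwarz inequality therefore gives
\[
\|y\|_\infty^2\le\frac{k+1}{k^2}\sum_i\|y^i\|_\infty^2,\qquad \|z\|_2^2\le\frac{k+1}{k^2}\sum_i\|z^i\|_2^2.
\]
With $\chi=\sigma\sqrt{(1+1/k)(1+2\theta)}$, it follows that, for every $w\in\ell_2$,
\begin{equation}\label{eq:final}
s\|y\|_\infty\le\rho_0\|w\|_2,\qquad\|z\|_2\le\chi\gamma\|w\|_2,\qquad\rho_0=\chi\sqrt{8\e\ln(mH)/\varepsilon}.
\end{equation}
Now $\chi\le(1+\varepsilon/4)(1+\varepsilon/2)\le1+7\varepsilon/8\le15/8$. Since $\frac{15}8\sqrt{8\e}<8.75$, we have $\rho_0<\rho$ and $\chi<1+\varepsilon$. For $\|w\|_2\le s/\rho$ the constraints hold, so restoring the saturation does not alter the trajectory.

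Finally, suppose that $w$ vanishes from time $t$ on. Copies starting at or after $t$ stay at rest, and all the others have ended by time $t+H$.
\end{proof}

\subsection{Reachable set with an unknown disturbance level}
The design above needs an achievable level $s$. For (RS) alone, Assumption~\ref{ass} does not involve $s$, and the level can be found online. Take $z\equiv0$, $\varepsilon=1$ and any guess $s_0>0$. Form the window game with $s_0$ in place of $s$.

An \emph{instance} with level $j\ge0$ and starting time $t_0$ receives only the disturbance samples from time $t_0$ on. Its decisions up to stage $t_0$ are zero. At each stage $t>t_0$ it performs two steps.
\begin{enumerate}
\item It computes the max--min decision $u_t$ for the game with output $2^{-j}Y$.
\item It computes a \emph{backup plan}, which minimizes $\|Y\|_p$ over $u_{t+1},\dots,u_L$ for the disturbance $w_{[t_0,t)}$.
\end{enumerate}
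The stage is \emph{accepted} if the successive steps of \eqref{eq:iter} shrink by the factor in Theorem~\ref{thm:game} and the backup plan satisfies
\begin{equation}\label{eq:test}
\|Y\|_p\le2^jc\,|w_{[t_0,t)}|.
\end{equation}
Otherwise the instance is retired. From stage $t$ on it follows its backup plan of stage $t-1$, which is zero if $t-1=t_0$. A new instance, with level $j+1$ and starting time $t-1$, then attempts stage $t$. Each window begins with $j=t_0=0$ and applies the sum of the decisions of its instances. The windows are averaged as in \eqref{eq:average}.

\begin{thm}\label{thm:tuning}
Let $z\equiv0$ and $\varepsilon=1$, and let Assumption~\ref{ass} hold. For every $s\le s_0$ for which an $s$-admissible strategy exists, the causal controller just described is $s/(3\rho)$-admissible.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:window}, the game formed with $s_0$ has $\kappa\le s_0/s$. Let $j_*$ be the least integer with $2^{j_*}\ge s_0/s$. Then $j_*\ge0$ and $2^{j_*}<2s_0/s$.

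An instance of level $j_*$ is never retired. Indeed, Theorem~\ref{thm:game} applies to it, so its iteration contracts. By causality, its decisions up to stage $t$ are those that the max--min policy makes against $w_{[t_0,t)}$. The remaining decisions of that policy are a candidate backup plan, and they satisfy \eqref{eq:test} by \eqref{eq:gamebound}.

At the end of the window, $w$ is split into pieces $\omega_j$ with disjoint supports, one for each level $j\le j_*$ that was used. The response of each instance to its piece is its last accepted backup plan, or zero. For the surviving instance this holds because no decisions remain after stage $L$. By linearity, \eqref{eq:test} and the Cauchy--Schwarz inequality,
\[
\|Y\|_p\le c\sum_{j\le j_*}2^j|\omega_j|\le c\,\frac{2}{\sqrt3}\,2^{j_*}|w|\le3c\,\frac{s_0}{s}|w|.
\]
Thus the first bound in \eqref{eq:copy} holds with $3c$ in place of $c$. The averaging argument of Theorem~\ref{thm:main} completes the proof.
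\end{proof}

One can also omit the forecast, at the price of one more logarithm. The \emph{nominal policy} solves \eqref{eq:plan} once per stage, with $\hat w=w_{[0,t)}$.

\begin{prop}\label{prop:nominal}
Let $r=1+\frac12\lceil\log_2L\rceil$. Under the hypotheses of Theorem~\ref{thm:main}, the controller \eqref{eq:average} built from the nominal policy is $(s/(r\rho),\,r(1+\varepsilon)\gamma)$-admissible.
\end{prop}
\begin{proof}
We adapt the dyadic argument used for triangular truncation \citep{Kwa:70}. In one window, let $a_t$ be the plan at stage $t$ together with its forecast $w_{[0,t)}$. Then $a_0=0$, and $a_L$ is the realized pair. For $i<j$, define
\[
D_{ij}=\Phi(a_j)-\Phi(a_i)-\nabla\Phi(a_i)^\top(a_j-a_i),\qquad P_{ij}=(1+\theta)|w_{[i,j)}|^2.
\]
For $j<l$, let $b_{jl}$ be the pair given by \eqref{eq:recourse} for $w_{[j,l)}\in\W_j$. The vector $a_l-a_j-b_{jl}$ involves only decisions after stage $j$. By \eqref{eq:stat}, it is orthogonal to $\nabla\Phi(a_i)$ for all $i\le j$. Since $\Phi(a_{j+1})\le\Phi(a_j+b_{j,j+1})$, inequality \eqref{eq:key} gives $D_{j,j+1}\le P_{j,j+1}$. For $i<j<l$, the same orthogonality gives
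\[
D_{il}=D_{ij}+D_{jl}+\xi,\qquad \xi=(\nabla\Phi(a_j)-\nabla\Phi(a_i))^\top b_{jl}.
\]
Bound $\Phi(a_j-\alpha b_{jl})$ from below by convexity at $a_i$, and from above by \eqref{eq:key} at $a_j$. This yields $0\le D_{ij}-\alpha\xi+\alpha^2P_{jl}$ for all real $\alpha$. Hence $\xi\le2\sqrt{D_{ij}P_{jl}}$.

If $D_{ij}\le h^2P_{ij}$ and $D_{jl}\le h^2P_{jl}$, it follows that
\[
D_{il}\le h^2P_{il}+2h\sqrt{P_{ij}P_{jl}}\le(h+\tfrac12)^2P_{il}.
\]
Repeated bisection gives $\Phi(a_L)=D_{0L}\le r^2(1+\theta)|w|^2$. So \eqref{eq:copy} holds with an extra factor $r$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Design from noisy data}\label{sec:data}
Let $E=I$, and suppose that only an estimate $(\hat A,\hat B)$ is available. An example is the instrumental variable estimate that \citet{Por:23} compute from two noisy experiments of length $T$. Build the controller \eqref{eq:average} for the estimated model, with the same parameters \eqref{eq:param}, and feed it with the residual
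\[
\omega(t)=x(t+1)-\hat Ax(t)-\hat Bv(t)
\]
in place of $w(t)$. As in that work, the state is measured without noise once the controller is deployed.

\begin{thm}\label{thm:data}
Let $E=I$, and let the true plant satisfy the hypotheses of Theorem~\ref{thm:main}. There is $\delta_0>0$, depending on the plant and the specification, with the following property. If $\delta=\|[A-\hat A\ \ B-\hat B]\|\le\delta_0$, then the controller built from the estimate is $(s/\rho,(1+\varepsilon)\gamma)$-admissible for the true plant. In particular, if the estimates converge almost surely to $(A,B)$, then almost surely this holds for all sufficiently large $T$.
\end{thm}
\begin{proof}
Consider the input sequences constructed in Lemma~\ref{lem:window} for $|\tilde w|=s$. They are uniformly bounded, since $y$ includes the normalized inputs. Applying them to the estimated model changes the states on $[0,H]$ by $O(\delta)$, uniformly in $\tilde w$. For small $\delta$ the estimated model is controllable, with a uniformly bounded steering map. An $O(\delta)$ correction of the inputs on $[L,H)$ therefore restores $x(H)=0$. The inequality in Lemma~\ref{lem:window} is strict, so the estimated window game has $\kappa\le1$ for small $\delta$.

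Remove the saturation. The true trajectory $(x,v)$ is then exactly the closed-loop trajectory of the estimated model driven by $\omega$. For that loop, \eqref{eq:copy} and \eqref{eq:final} hold. Each copy lasts $H$ steps and has inputs bounded by \eqref{eq:copy}. Hence the loop has a finite $\ell_2$-gain $\Gamma$ from $\omega$ to $(x,v)$, uniformly for small $\delta$. Since $\omega=w+(A-\hat A)x+(B-\hat B)v$, causality gives
\[
\|\omega_{[0,t)}\|_2\le\|w\|_2+\delta\Gamma\|\omega_{[0,t)}\|_2\qquad\text{for all }t.
\]
Thus $\|\omega\|_2\le\|w\|_2/(1-\delta\Gamma)$ when $\delta\Gamma<1$. The true output $z$ differs from that of the estimated loop by $D_w(w-\omega)$. Therefore \eqref{eq:final} yields
\[
s\|y\|_\infty\le\frac{\rho_0}{1-\delta\Gamma}\|w\|_2,\qquad \|z\|_2\le\frac{\chi\gamma+\delta\Gamma\|D_w\|}{1-\delta\Gamma}\|w\|_2.
\]
As $\rho_0<\rho$ and $\chi<1+\varepsilon$, both required bounds hold for small $\delta$. The saturation is then inactive for $\|w\|_2\le s/\rho$.
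\end{proof}

\section{Analytical example}\label{sec:example}
We show that the order $\sqrt{\ln(mH)}$ cannot be improved when the competitors are all the strategies of Definition~\ref{def:strategy}. Consider the delay line with scalar input and disturbance
\[
x_1^+=v+w,\qquad x_{i+1}^+=x_i\quad(1\le i<n),\qquad z\equiv0.
\]
Impose $|v|\le1$ and $|\zeta^\top x|\le1$ for all $\zeta\in\{-1,1\}^n$. The latter constraints amount to $\sum_i|x_i|\le1$, and $m=2^n+1$. The zero input empties the line, so Assumption~\ref{ass} holds with $\nu=n$ and $\beta=1$. For $\varepsilon=1$ we have $\ln(mH)\le\ln(68n(2^n+1))\le6n$.

\begin{prop}\label{prop:sharp}
This plant has a $1$-admissible strategy. Every causal $s'$-admissible strategy has $s'\le1/\sqrt n\le\sqrt{6/\ln(mH)}$.
\end{prop}
\begin{proof}
Let $v(t)=0$ if $w_{[0,t)}=0$, and $v(t)=-w(t)$ otherwise. Only the first nonzero sample of $w$ enters the line, so this strategy is $1$-admissible.

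Against a causal strategy, choose $w(t)=\pm s'/\sqrt n$ for $t=0,\dots,n-1$, with the sign such that $v(t)w(t)\ge0$. Set $w=0$ afterwards. Then $\|w\|_2=s'$ and $\sum_i|x_i(n)|\ge s'\sqrt n$, which forces $s'\le1/\sqrt n$.
\end{proof}

Together with Theorem~\ref{thm:main}, this determines the worst-case value of seeing the future of a disturbance once it has started. It is a factor $\Theta(\sqrt{\ln(mH)})$ in disturbance level. The example does not rule out a better factor against causal competitors alone.

\section{Comparison with LMI-based design}\label{sec:lmi}
With exact data, the reachable set LMIs of \citet{Por:23} at level $s'$ are equivalent, by Schur complements, to the following conditions. There are $Q\succ0$, a diagonal $W\succ0$ and gains $K,K_0$ such that, with $V(x)=x^\top Q^{-1}x$,
\begin{equation}\label{eq:lmi}
V\big((A+BK)x-Bd+w\big)-V(x)-|w|^2+2d^\top W(Kx+K_0x-d)<0
\end{equation}
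for all $(x,d,w)\ne0$, and $|(K_0x)_j|<\bar u_j$ whenever $V(x)\le s'^2$. Here $d$ stands for the dead-zone signal $Kx-\sat(Kx)$. Their $\ell_2$-gain LMIs imply these conditions.

\begin{prop}\label{prop:lmi}
For every $n$ there is a plant with $n$ states, at most $8n^2$ inputs, $E=I$, $z=x$ and state constraint $|x|\le1$, for which:
\begin{itemize}
\item[(i)] the controller of Theorem~\ref{thm:main} is $(1/\rho,2)$-admissible, with $\rho\le9\sqrt{\ln(612n^3)}$;
\item[(ii)] if $s'>\sqrt{12/n}$, no causal affine map $w\mapsto v$ respects the input limits and keeps the state bounded for all $\|w\|_2\le s'$;
\item[(iii)] if $s'>\sqrt{12/n}$, the reachable set LMIs are infeasible, and so are the $\ell_2$-gain LMIs for every gain.
\end{itemize}
\end{prop}
\begin{proof}
There are $n_u\le8n^2$ vectors $\zeta_j\in\{-1,1\}^n$ whose coordinates, for a uniformly random $j$, are unbiased and $4$-wise independent \citep{Alo:86}. Take
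\[
A=2I,\qquad B=\frac{2\sqrt3}{n_u}\begin{bmatrix}\zeta_1&\cdots&\zeta_{n_u}\end{bmatrix},\qquad\bar u_j=1.
\]

(i) For a unit vector $h$, the random variable $X=\zeta_j^\top h$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. H\"older's inequality gives $\mathbb E|X|\ge1/\sqrt3$. The support function of $B[-1,1]^{n_u}$ at $h$ equals $2\sqrt3\,\mathbb E|X|\ge2$, so this set contains the ball of radius $2$. Hence, for every $x$, we can choose $v$ with $Bv=-2x$ and $\max_j|v_j|\le|x|$. This feedback gives $x^+=w$ and is $(1,1)$-admissible. It also shows that Assumption~\ref{ass} holds with $\nu=n$ and $\beta=1$. Apply Theorem~\ref{thm:main} with $\varepsilon=1$, $m\le9n^2$ and $H\le68n$.

(ii) Suppose that such a map exists. Taking half the difference of its responses to $w$ and $-w$, we may assume that it is linear. For an impulse $w(0)=h$, write $v(t)=K_th$, $t\ge1$. Every row of $K_t$ has norm at most $1/s'$. The state is
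\[
x(t+1)=2^t\Big(I+\sum_{\tau=1}^t2^{-\tau}BK_\tau\Big)h,
\]
so boundedness forces $I=-\sum_{\tau\ge1}2^{-\tau}BK_\tau$. The norms of the columns of $B$ add up to $2\sqrt{3n}$. Taking traces gives $n\le2\sqrt{3n}/s'$, that is, $s'\le\sqrt{12/n}$.

(iii) We use the known reduction of such conditions to unsaturated feedback \citep[cf.][]{Hu:02}. Setting $d=(K+K_0)x$ in \eqref{eq:lmi} gives $V((A-BK_0)x+w)\le V(x)+|w|^2$. Under $v=-K_0x$ we therefore have $V(x(t))\le s'^2$ for all $\|w\|_2\le s'$. The state is bounded and the input limits hold, which contradicts (ii).
\end{proof}

On these plants the predictive design tolerates disturbances that are larger by a factor $\Omega(\sqrt{n/\ln n})$. The loss of the LMIs occurs with the exact model, so more data cannot remove it. The comparison is asymptotic in $n$, and our constants have not been optimized.

\section{Conclusions}
For controllable plants with symmetric constraints and energy-bounded disturbances, we have given a predictive state feedback that is within $1+\varepsilon$ in $\ell_2$-gain, and within $9\sqrt{\ln(mH)/\varepsilon}$ in disturbance level, of every nonlinear controller. Its moves are computed by a geometrically convergent sequence of convex programs. For $E=I$ the guarantee survives small model errors, and so it applies to consistent data-driven estimates.

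The guarantee is relative to the best achievable performance, whose value the method does not compute offline. It remains open whether a comparably simple design can come within a constant factor of the best causal controller. The extension of the output feedback result to an infinite horizon is also left open.

\end{document}
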